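# The variance of the integrated sparsity estimator in local linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Plug-in bandwidth selection for local linear quantile regression requires the integrated squared sparsity. It is estimated from the difference quotient of two fits with bandwidth $h$ at the levels $\tau\pm d$. The variance of this estimator has been taken to be of order $1/(nd)$ whenever $ndh\to\infty$. We determine this variance, after an asymptotically inactive truncation, for smooth univariate models, an interior interval and a continuous polynomial kernel. We assume that $h=O(n^{-1/5})$ and that $d$ and $1/(ndh)$ are polynomially small. The usual formula then holds if and only if $nhd^2\to\infty$. When $nhd^2\to0$, the estimation error of the fits acts as additional smoothing, and the variance is only of order $\sqrt{h/n}\,\log\{1/(nhd^2)\}$, with an explicit constant. Asymptotic normality is proved when $d$ also exceeds $\sqrt{h/n}$ by a power of $n$.

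**Keywords** Quantile regression · Sparsity · Bandwidth · Bahadur representation

**Mathematics Subject Classification** 62G08 · 62G20

## 1 Introduction

The precision of an estimated quantile is governed by the sparsity, that is, the reciprocal of the density at that quantile. In nonparametric quantile regression, the sparsity therefore has to be estimated before a plug-in bandwidth can be computed.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ is univariate with density $g$. Write $q_\tau(x)$ for the conditional $\tau$-quantile and $s_\tau(x)=\partial q_\tau(x)/\partial\tau$ for the sparsity. The local linear estimator $\widehat q_{\tau,h}(x)$ (Yu and Jones 1998) is the first component of a minimizer of

$$L(\beta)=\sum_{i}K(u_i)\,\rho_\tau(Y_i-\beta_1-\beta_2u_i),\qquad u_i=\frac{X_i-x}{h},$$

where $\rho_\tau(y)=y\{\tau-\mathbb I(y<0)\}$. For a compact interval $I$ and $r\in\{1,2\}$, consider

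$$\widehat s(x)=\frac{\widehat q_{\tau+d,h}(x)-\widehat q_{\tau-d,h}(x)}{2d},\qquad \widehat S_r=\int_I\widehat s(x)^r\,dx,\qquad S_r=\int_Is_\tau(x)^r\,dx .$$

The bandwidth selector of Conde-Amboage and Sánchez-Sellero (2019) is built on $\widehat S_2$. Under the bandwidth conditions $d\to0$, $h\to0$ and $ndh\to\infty$, they linearize the two fits and obtain a variance whose leading term is the case $r=2$ of

$$\frac{r^2}{2nd}\int_I\frac{s_\tau(x)^{2r}}{g(x)}\,dx. \tag{1}$$

The order $1/(nd)$ is the familiar one. Without covariates, it goes back to Siddiqui (1960), Bloch and Gastwirth (1968) and Bofinger (1975); see Jacobsen and Neumeyer (2026) for recent work in that setting. In linear quantile regression, Portnoy (2012) showed that differences of regression quantiles keep their usual normalization for spacings as small as $n^{-b}$, with any $b<1$.

For local polynomial fits, Guerre and Sabbah (2012) obtained a uniform Bahadur representation and applied it to sparsity estimation. Their remainder is of order $\{\log n/(nh)\}^{3/4}$. After division by $d$, it is no longer smaller than the pointwise standard deviation of $\widehat s(x)$ when $nhd^2$ is bounded.

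The purpose of this work is to find out whether the variance of the integrated estimator really grows like $1/d$ as the two levels approach each other. Under the conditions of Sect. 2.1, it does so only until $d$ reaches $(nh)^{-1/2}$. From there on it grows logarithmically, although the pointwise variance of $\widehat s(x)$ keeps its usual form. The change comes from the dependence between fits at neighbouring points.

In Sect. 2, the variance, bias and limit distribution are given. Section 3 draws the consequences for the pilot bandwidths, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Main results

### 2.1 Conditions

- **A1** The pair $(X,Y)$ has a density, $I$ has positive length, and $g$ is positive and Lipschitz in a neighbourhood of $I$.
- **A2** The level $\tau\in(0,1)$ is fixed. In a neighbourhood of $I\times\{\tau\}$, the map $(x,\tau_1)\mapsto q_{\tau_1}(x)$ is three times continuously differentiable and $s_{\tau_1}(x)>0$.
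- **A3** The kernel $K$ is a continuous symmetric density, equal to a polynomial on $[-1,1]$ and to zero elsewhere.
- **A4** The bandwidths are deterministic, $h=O(n^{-1/5})$, and for some $\eta>0$ we have $d\le n^{-\eta}$ and $ndh\ge n^{\eta}$.

Condition A3 covers the Epanechnikov, biweight and triweight kernels. We write $\mu_2=\int u^2K(u)\,du$ and $R(K)=\int K^2$. Ties between minimizers may be resolved by any measurable rule that is symmetric in the observations.

So that moments exist, $\widehat s(x)$ is truncated to $[-n,n]$. The probability that this changes $\widehat S_r$ is $O(n^{-A})$ for every $A$.

### 2.2 Variance

Define

$$k_u(w)=K(w+u)\Big\{1+\frac{u(w+u)}{\mu_2}\Big\},\qquad \Delta_d(y)=\frac{(2d-|y|)_+}{4d^2},$$

and let

$$D_x(u,v)\sim \mathcal N\left(-\frac{h^2q_\tau^{(2)}(x)}{2s_\tau(x)}(u^2-v^2),\ \frac{\tau(1-\tau)}{nh\,g(x)}\|k_u-k_v\|_2^2\right),$$

where $q_\tau^{(j)}$ is the $j$th derivative in $x$.

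**Theorem 1** *Under A1–A4, for $r\in\{1,2\}$, we have $\operatorname{Var}(\widehat S_r)/\sigma_n^2\to1$, where*

$$\sigma_n^2=\frac{r^2}{n}\int_I\frac{s_\tau(x)^{2r}}{g(x)}\iint K(u)K(v)\,\mathbb E\Delta_d\{D_x(u,v)\}\,du\,dv\,dx. \tag{2}$$

Expression (1) is what results from replacing $D_x$ by zero. To describe the opposite case, let a dot denote a derivative and put

$$\lambda(u)^2=\int\Big\{\dot K(w)+\frac{wK(w)}{\mu_2}\Big\}^2dw+\frac{u^2}{\mu_2^2}\int\{K(w)+w\dot K(w)\}^2dw .$$

For the Epanechnikov kernel, $\lambda(u)^2=9/14+45u^2/2$.

**Corollary 1** *Assume A1–A4.*

*(a) The variance of $\widehat S_r$ is asymptotically equivalent to (1) if and only if $nhd^2\to\infty$.*

*(b) If $nhd^2\to0$, then*

$$\operatorname{Var}(\widehat S_r)\sim C_{r,n}\sqrt{\frac hn}\,\log\frac1{nhd^2}, \tag{3}$$

*where*

$$C_{r,n}=\frac{r^2}{\sqrt{2\pi\tau(1-\tau)}}\int_I\frac{s_\tau(x)^{2r}}{\sqrt{g(x)}}\int\frac{K(u)^2}{\lambda(u)}\exp\left\{-\frac{nh^5g(x)\,q_\tau^{(2)}(x)^2u^2}{2\tau(1-\tau)s_\tau(x)^2\lambda(u)^2}\right\}du\,dx$$

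*is bounded away from zero and infinity.*

*Remark 1* These results can be interpreted as follows. The estimate $\widehat s(x)$ essentially depends on the number of observations in a strip, of width proportional to $d$, around the *fitted* line. As $x$ moves, that line fluctuates by an amount of order $(nh)^{-1/2}$. A narrower strip therefore keeps meeting new observations, much like a random walk in random scenery (Kesten and Spitzer 1979). The logarithm comes from the places where this motion turns back, at which the occupation density of a smooth path is not square integrable (see Geman and Horowitz 1980).

### 2.3 Bias and limit distribution

**Theorem 2** *Assume A1–A4.*

*(a) For some constant $C$,*

$$\mathbb E\widehat S_r-S_r=(r-1)\frac{R(K)+o(1)}{2ndh}\int_I\frac{s_\tau(x)^2}{g(x)}dx+O\Big(d^2+\frac{(\log n)^C}{\sqrt{nh}}\Big)+o(\sigma_n). \tag{4}$$

*(b) If, in addition, $d\ge n^{\eta_1}\sqrt{h/n}$ for some $\eta_1>0$, then $(\widehat S_r-\mathbb E\widehat S_r)/\sigma_n$ converges in law to $\mathcal N(0,1)$.*

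The additional condition in (b) follows from A4 when $h=O(n^{-1/3})$.

## 3 Consequences for the pilot bandwidths

Assume A1–A3, and take $h\asymp n^{-1/5}$ and $d\asymp n^{-\delta}$ with $0<\delta<4/5$. Then

$$\operatorname{Var}(\widehat S_r)\asymp\begin{cases}n^{\delta-1},&\delta\le2/5,\\ n^{-3/5}\log n,&\delta>2/5.\end{cases}$$

The choice $\delta=1/5$, used by Conde-Amboage and Sánchez-Sellero (2019) to derive the rate of their selector, lies in the range where (1) is correct. That argument is not affected.

Their approximation of the mean squared error, however, does not extend to all bandwidths with $ndh\to\infty$. By (4), the bias of $\widehat S_2$ is $o(\sigma_n)$ for $1/5<\delta<1/2$. In that range, $(\widehat S_2-S_2)/\sigma_n$ is asymptotically standard normal and $\operatorname{MSE}(\widehat S_2)\sim\sigma_n^2$. For $2/5<\delta<1/2$, expression (1) overstates the mean squared error by a power of $n$.

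For the integrated sparsity, the first term of (4) vanishes. Hence

$$\operatorname{MSE}(\widehat S_1)\asymp n^{-3/5}\log n\qquad\text{for every }\delta\in(2/5,4/5).$$

Over this whole range, the level bandwidth affects only the constant, even when the two levels differ by an arbitrarily small power of $n$ times $1/(nh)$.

## 4 Conclusions and extensions

Under A1–A4, the variance of the integrated sparsity estimator changes regime when the level bandwidth equals the estimation error of the fits. Expression (2) covers both regimes and the transition between them.

Asymptotic normality has not been proved for the smallest values of $d$ allowed by A4 when $nh^3\to\infty$. Boundary points, random pilot bandwidths and multivariate covariates are not treated. Neither is the uniform kernel, for which the local limit theorem below would need a lattice version.

## Appendix: Proofs

The proof conditions on the observations close to a candidate line and applies a local limit theorem to the score of the others. For linear models, this idea underlies the density formula of Koenker and Bassett (1978) and its analysis by Portnoy (2012). Here it is applied jointly to two overlapping windows.

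Put $N=nh$, $m=Nd$ and $\kappa=d\sqrt N$. We write $O^*(a)$ for $O(a(\log n)^C)$, and $o^*(a)$ for $O(an^{-c})$ with some $c>0$. Thus $h$, $d$ and $1/m$ are $o^*(1)$, and $h^2=O(N^{-1/2})$.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Bounds on random quantities hold, uniformly in their indices, outside an event of negligible probability. Such events are ignored in expectations of variables with polynomially bounded moments.

Until the last subsection, the sample size is a Poisson variable $M$ with mean $n$. For fixed $x$, we abbreviate $s=s_\tau(x)$ and $g=g(x)$.

### Uniform bounds

Identify $\beta\in\mathbb R^2$ with the line $\ell_\beta(x+hu)=\beta_1+\beta_2u$. Let $\phi(u)=K(u)(1,u)^\top$ and

$$\Psi(\beta)=\sum_i\phi(u_i)\{\mathbb I(Y_i\le\ell_\beta(X_i))-\tau\},\qquad \Sigma=\sum_i\phi(u_i).$$

Bars denote expectations, and $\nu=\Psi-\bar\Psi$. No three observations are collinear, so every subgradient of $L$ at $\beta$ equals $\Psi(\beta)+O(1)$.

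Let $\beta^0=(q_\tau(x),hq^{(1)}_\tau(x))^\top$. In a fixed neighbourhood of $\beta^0$, the derivative $J(\beta)$ of $\bar\Psi$ has eigenvalues of order $N$ and Lipschitz constant $O(N)$. With $e_1=(1,0)^\top$,

$$J:=J(\beta^0)=\frac{Ng}{s}\{\operatorname{diag}(1,\mu_2)+O(h)\},\qquad\bar\Sigma=Ng\{e_1+O(h)\},\qquad\bar\Psi(\beta^0)=O(\sqrt N).$$

Apply the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1) conditionally on $M$. They show that, for all intersections $E$ of four half-planes, the number of observations in $E$ is $nP(E)+O^*(1+\sqrt{nP(E)})$. Integration by parts gives, in the above neighbourhood,

$$|\nu(\beta)|+|\Sigma-\bar\Sigma|=O^*(\sqrt N),\qquad \nu(\beta+v)-\nu(\beta)=O^*(1+\sqrt{N|v|}). \tag{5}$$

The first bound also holds with $\dot\phi$ in place of $\phi$.

Let $T(\gamma)$ be the lexicographically smallest minimizer of $L(\beta)-\gamma^\top\beta$. The fits at levels $\tau\pm d$ are minimizers for $\gamma=\pm d\Sigma$. By (5),

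$$v^\top\{\Psi(\beta+v)-\gamma\}\ge|v|\{cN|v|-|\Psi(\beta)-\gamma|-O^*(1)\}.$$

Convexity then shows that, if $\beta-\beta^0=o(1)$ and $\Psi(\beta)-\gamma=o(N)$,

$$T(\gamma)-\beta=O(|\Psi(\beta)-\gamma|/N)+O^*(1/N), \tag{6}$$

and the same holds for every other minimizer. In particular, $T(0)=\beta^0+O^*(N^{-1/2})$.

Let $x'=x+th\in I$ with $N^{-1/2}\le t\le2$. Primes will mark objects attached to $x'$. Keep the line $\ell_{T(0)}$ fixed and move the centre of the kernel from $x$ to $x'$. By (5) for $\dot\phi$, the score changes by $O^*(t\sqrt N)$. Hence, by (6),

$$\sup_{|u|\le3}|\ell_{T(0)}(x+hu)-\ell'_{T'(0)}(x+hu)|=O^*(t/\sqrt N). \tag{7}$$

### Behaviour of (2)

The functions $K$, $wK$, $\dot K$ and $w\dot K$ are linearly independent. Indeed, $\dot K/K$ has poles at both $-1$ and $1$, so it is not a ratio of affine functions.

The map $u\mapsto k_u$ is continuously differentiable in $L^2$, and its derivative has norm $\lambda(u)>0$. It is injective because the supports differ. Therefore $\|k_u-k_v\|_2\asymp|u-v|$ on compact sets.

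It follows that $D_x(u,v)$ has standard deviation of order $|u-v|/\sqrt N$, and mean of at most that order. With $\omega_t=\min(1,\kappa/t)$,

$$d\,\mathbb E\Delta_d\{D_x(u,v)\}\asymp\omega_{|u-v|},\qquad \sigma_n^2\asymp\frac hm\int_0^2\omega_t\,dt\ \ge\ \frac hm\min(1,\kappa). \tag{8}$$

The ratio of (2) to (1) is an average of $\mathbb E(1-|D_x|/(2d))_+$. It tends to one exactly when $\kappa\to\infty$.

Now let $\kappa\to0$ and fix a large $A$. The regions $|u-v|\le A\kappa$ and $|u-v|\ge1/A$ contribute $O(\sqrt N\log A)$ to the double integral in (2). Replacing $K(v)$ by $K(u)$ in the remaining region costs $O(\sqrt N)$. There, up to a factor that tends uniformly to one as $A\to\infty$, the expectation equals

$$\frac{1}{\sqrt{2\pi}\,a\lambda(u)|u-v|}\exp\left\{-\frac{h^4q_\tau^{(2)}(x)^2u^2}{2s^2a^2\lambda(u)^2}\right\},\qquad a^2=\frac{\tau(1-\tau)}{Ng}.$$

The integral of $1/|u-v|$ over $v$ is $2\log(1/\kappa)-4\log A$. Thus Corollary 1 follows from Theorem 1.

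### A local limit theorem

Set $t_0=n^{-\eta/4}\min(1,\kappa)\ge N^{-1/2}$ and $\epsilon_t=\sqrt d/t$. From now on, $t_0\le t\le2-t_0$. Then

$$\epsilon_t/\omega_t=\max(\epsilon_t,m^{-1/2})\le n^{-\eta/4}. \tag{9}$$

With $W$ a two-sided Brownian motion, define

$$(G,G')=\sqrt{N\tau(1-\tau)}\int\big(\phi(w),\phi(w-t)\big)\sqrt{g(x+hw)}\,dW(w).$$

**Lemma 1** *The covariance matrix of $(G,G')$ is at least $cNt^2$ times the identity.*

*Let $b,b'$ be deterministic lines which, over $|u|\le3$, lie within $O^*(N^{-1/2})$ of $q_\tau$ and within $O^*(t/\sqrt N)$ of each other. Let $\Pi$ be a deterministic set within vertical distance $O(d)+O^*(N^{-1/2})$ of the graph of $q_\tau$. Let $(U,U')$ be the centred contribution to $(\Psi(b),\Psi'(b'))$ of the observations outside $\Pi$.*

*Apart from a measure of negligible mass, $(U,U')$ has a density that is uniformly within $O^*(\epsilon_t/(Nt)^2)$ of the density of $(G,G')$. The latter varies by at most the same order over distances $O^*(\sqrt m)$. For $U$ and $G$ alone, both statements hold with error $O^*(\sqrt d/N)$.*

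*Proof* Let $\varphi_t(u)=(\phi(u),\{\phi(u-t)-\phi(u)\}/t)$, which is uniformly bounded. Its four components are linearly independent for $0<t\le2$, as their supports show. So are those of its $L^2$ limit $(\phi,-\dot\phi)$ at $t=0$. Hence the covariance matrix $\Omega$ of $N^{-1/2}(G,(G'-G)/t)$ has eigenvalues bounded away from zero and infinity. This proves the assertions about $(G,G')$.

The vector $(U,(U'-U)/t)$ is a centred Poisson sum. An observation contributes $\varphi_t(u_i)\{\mathbb I(Y_i\le q_\tau(X_i))-\tau\}$, except on a set of intensity $O(m)+O^*(\sqrt N)$. Contributions are $O(1)$, except between the two lines, where they are $O(1/t)$ on a set of intensity $O^*(t\sqrt N)$. After normalization by $\sqrt N$, the covariance is therefore $\Omega+O^*(\epsilon_t)$ and the jumps are $O(\epsilon_t)$.

Consequently, the characteristic function of the unnormalized vector is

$$\exp\{-N\xi^\top\Omega\xi/2+O^*(\epsilon_t)\}\qquad\text{for }|\xi|\le N^{-1/2}\log n.$$

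The observations above $q_{\tau+c}$ contain, by thinning, an independent Poisson component whose $u_i$ have constant rate $cN$. Each contributes $-\tau\varphi_t(u_i)$. So the modulus of the characteristic function is at most $\exp(-cN|\xi|^2)$ for $|\xi|\le c_0$, where $c_0$ is a small constant.

Now let $|\xi|>c_0$. The function $\xi^\top\varphi_t$ is continuous, vanishes at $-1$, and has supremum norm at least $c|\xi|$. On each of the intervals $[-1,t-1]$, $[t-1,1]$ and $[1,1+t]$ it is a polynomial, of degree at most a fixed $k$. On one of them its oscillation is at least $c|\xi|/3$.

Van der Corput's inequality gives $|\int_0^1e^{iP}|\le C_k(\operatorname{osc}P)^{-1/k}$ for such polynomials (Stein and Wainger 2001, Proposition 2.1). Together with compactness, it shows that a uniform point of that interval contributes a factor of modulus at most $\min(1-c,C|\xi|^{-1/k})$.

Each interval has length at least $t_0$. We may thus discard the negligible event that one of them contains fewer than $c\sqrt N/2$ points of the thinned component. The Fourier transform of the remaining measure has negligible integral over $|\xi|>c_0$, and it has changed negligibly elsewhere. Fourier inversion proves the claim, since the normalization has Jacobian $(Nt)^{-2}$. For $U$ alone, use $\phi$ and the single interval $[-1,1]$. $\square$

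### Reduction to local variables

Let $\widetilde s=e_1^\top\{T(d\bar\Sigma)-T(-d\bar\Sigma)\}/(2d)$, truncated like $\widehat s$ and set to zero if undefined.

**Lemma 2** *We have $\widehat s-\widetilde s=o^*(m^{-1/2})$ and $\mathbb E|\widehat s-\widetilde s|=O^*(N^{-1/2})$.*

*Proof* By (5), $d|\Sigma-\bar\Sigma|\le\varrho$ for a deterministic $\varrho=O^*(\kappa)$. By (6), $\widehat s-\widetilde s=O^*((1+\kappa)/m)$. Since $\kappa/m=N^{-1/2}$, it remains to show that $\mathbb P(\widehat s\ne\widetilde s)=O^*(\kappa)$ when $\kappa<1$.

In that case, all the relevant lines stay in a deterministic band of width $O^*(N^{-1/2})$, which contains $O^*(\sqrt N)$ observations. The line $T(\pm d\bar\Sigma)$ passes through two of them. At each of the $O^*(N)$ possible lines, the subdifferential of $L$ is a parallelogram with bounded sides. It is determined by the observations in the band, up to translation by the score $\Gamma$ of those outside.

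If $\pm d\bar\Sigma$ lies in the parallelogram at distance more than $\varrho$ from its boundary, the same line is the unique minimizer for $\pm d\Sigma$. Otherwise, $\Gamma$ lies in a set of area $O^*(N\varrho)$ determined by the band. By Lemma 1, $\Gamma$ has density $O(1/N)$ up to negligible mass. $\square$

Tile $\mathbb R^2$ by half-open squares $b+Q$ of side $\sqrt m/N$, with $Q$ centred at zero and one centre $b$ equal to $\beta^0$. Retain the $O^*(N/m)$ centres with $|b-\beta^0|\le(\log n)^CN^{-1/2}$, for a large $C$.

Fix a large constant $C_0$. For $|\theta|\le C_0d$, Knight's (1998) identity gives

$$V_b(\theta):=L(b+\theta)-L(b)-\theta^\top\Psi(b)=\sum_iK(u_i)\int_0^{\theta_1+\theta_2u_i}\{\mathbb I(R_i\le v)-\mathbb I(R_i\le0)\}\,dv,$$

where $R_i=Y_i-\ell_b(X_i)$. The right-hand side does not involve $\tau$. It depends only on the observations in the strip $\Pi_b$ defined by $|u_i|\le1$ and $|R_i|\le2C_0d$.

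Let $\theta_b(y)$ be the lexicographically smallest minimizer of $V_b(\theta)-y^\top\theta$ over this ball, and put

$$\mathcal Y_b=\{y:\theta_b(y)\in Q\},\qquad s_b(y)=\frac{e_1^\top\{\theta_b(y+d\bar\Sigma)-\theta_b(y-d\bar\Sigma)\}}{2d}.$$

If $L$ has a minimizer in $b+Q$, then by (6) all minimizers for $\gamma=0,\pm d\bar\Sigma$ lie inside the ball around $b$. By convexity,

$$T(0)\in b+Q\iff-\Psi(b)\in\mathcal Y_b,\qquad\text{and in that case }\ \widetilde s=s_b(-\Psi(b)). \tag{10}$$

Let $\alpha=|Q|\det J\asymp m$ and

$$A_b=\frac1\alpha\int_{\mathcal Y_b}\{s_b(y)^r-c_r\}\,dy,$$

where the constant $c_r=c_r(x)$ is chosen so that $\mathbb EA_{\beta^0}=0$. Let $\Lambda_b$ be the centred version of $\sum_iK(u_i)\mathbb I(|R_i|\le ds)$. It is $O^*(\sqrt m)$, and its variance is $2mgR(K)\{1+o^*(1)\}$.

**Lemma 3** *For retained $b$, the set $\mathcal Y_b$ lies within $O(\sqrt m)$ of the origin and has area $\alpha\{1+o^*(1)\}$. Both $A_b$ and $s_b(y)^r-c_r$, for $y\in\mathcal Y_b$, equal*

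$$-\frac{rs^r}{2mg}\Lambda_b+o^*(m^{-1/2}). \tag{11}$$

*Moreover, $c_r=s^r+o^*(1)$ and $\mathbb EA_b=O^*(N^{-1/2})$.*

*Proof* By (5), every subgradient of $V_b$ at $\theta\in Q$ is $J\theta+O^*(m^{1/4})$. Conversely, (6) gives $\theta_b(J\theta)=\theta+O^*(m^{1/4}/N)$. So $\mathcal Y_b$ differs from $JQ$ only within distance $O^*(m^{1/4})$ of its boundary. This proves the first assertion.

Define $\theta^\pm$ by $\bar\Psi(\beta^0+\theta^\pm)-\bar\Psi(\beta^0)=\pm d\bar\Sigma$. Then $\theta^\pm=\pm dse_1+o^*(d)$. Replacing $\beta^0$ by $b$ in this equation causes an error $O^*(d\sqrt N)=o^*(\sqrt m)$.

For $y=O(\sqrt m)$, (6) gives $\delta^\pm:=\theta_b(y\pm d\bar\Sigma)-\theta^\pm=O^*(\sqrt m/N)$. The first-order condition and (5) then yield

$$J\delta^\pm=y-\{\nu(b\pm dse_1)-\nu(b)\}+o^*(\sqrt m).$$

Subtracting the two equations,

$$s_b(y)=s^\circ-\frac{s}{2mg}\Lambda_b+o^*(m^{-1/2}),\qquad s^\circ=\frac{e_1^\top(\theta^+-\theta^-)}{2d}=s+o^*(1).$$

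Since $\mathbb E\Lambda_b=0$, the area estimate gives $c_r=(s^\circ)^r+o^*(m^{-1/2})$, and (11) follows.

Finally, $A_b$ is one and the same function, for every $b$, of the points $(u_i,R_i)$ in the strip. These points form a Poisson process of total intensity $O(m)$. Passing from $\beta^0$ to $b$ multiplies its intensity by $1+O^*(N^{-1/2})$. The Hellinger distance between the two laws, and hence their total variation distance, is $O^*(\sqrt{m/N})$. As $A_b=O^*(m^{-1/2})$, we obtain $\mathbb EA_b=O^*(N^{-1/2})$. $\square$

In particular, $\widehat s^{\,r}-c_r=O^*(m^{-1/2})$ uniformly on $I$. So the truncation is active with negligible probability.

### Moments at one point

Let $B=\beta^0+J^{-1}\{G-\bar\Psi(\beta^0)\}$ and $\pi_b=\mathbb P(B\in b+Q)$. This event says that $G$ lies in a set of area $\alpha$ within $O^*(\sqrt m)$ of $\bar\Psi(b)$.

Condition on the observations in $\Pi_b$, whose centred contribution to $\Psi(b)$ is $O^*(\sqrt m)$. By Lemma 1 and the symmetry of $G$, the conditional density of $-\Psi(b)$ on $\mathcal Y_b$ is $\pi_b/\alpha+O^*(\sqrt d/N)$. Summing over $b$ in (10),

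$$\mathbb E(\widetilde s^{\,r}-c_r)=\sum_b\pi_b\,\mathbb EA_b+O^*\Big(\frac Nm\cdot m\cdot m^{-1/2}\cdot\frac{\sqrt d}N\Big).$$

The same computation applies to $(\widetilde s-c_1)^2$. With Lemmas 2 and 3, we obtain

$$\mathbb E\widehat s^{\,r}=c_r+O^*(N^{-1/2}),\qquad\operatorname{Var}(\widehat s)=\frac{s^2R(K)}{2mg}\{1+o^*(1)\}. \tag{12}$$

The first relation remains true, *with the same $c_r$*, if the level is moved by $O(N^{-1/2})$ or the intensity is multiplied by $1+O(N^{-1/2})$. To see this, keep $\bar\Sigma$, the squares and the functions $V_b$, $s_b$, $A_b$ as they are. The bounds (5) persist. The mean of the score moves by $O(\sqrt N)$, which only translates $B$. Its covariance and the intensity in the strip change by a relative amount $O(N^{-1/2})$, which the errors in Lemmas 1 and 3 allow.

In particular, multiply the intensity by $1+a/\sqrt N$ with $a=d^{1/4}$. The likelihood ratio on the window of $x$ is $1+aM_x/\sqrt N$ up to an $L^2$ error $O(a^2)$, where $M_x$ is the centred count in the window. Comparing the two versions of (12),

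$$aN^{-1/2}\operatorname{Cov}(\widehat s^{\,r},M_x)=O^*(N^{-1/2}+a^2m^{-1/2}).$$

Observations outside the window are independent of $\widehat s$, so

$$\operatorname{Cov}(\widehat s(x)^r,M)=O^*(d^{-1/4}). \tag{13}$$

### Covariance between two points

**Lemma 4** *Uniformly for $x,x'=x+th\in I$ with $t_0\le t\le2-t_0$,*

$$\operatorname{Cov}\{\widehat s(x)^r,\widehat s(x')^r\}=\frac{r^2s^{2r}}{Ng}\int K(u)K(u-t)\,\mathbb E\Delta_d\{D_x(u,u-t)\}\,du+o^*(\omega_t/m).$$

*Proof* **Step 1: the Gaussian lines.** Define $B'$ from $G'$ as $B$ was defined from $G$, and let $D(u)=\ell_B(x+hu)-\ell'_{B'}(x+hu)$.

The two tangent lines differ by $-h^2q_\tau^{(2)}(x)\{u^2-(u-t)^2\}/2+O(h^3t)$. By Taylor's formula with integral remainder, $-J^{-1}\bar\Psi(\beta^0)=h^2e(x,h)$, where $e$ is Lipschitz and the second component of $e(x,0)$ is zero. This term therefore contributes $O(h^3t)$ to $\mathbb ED(u)$.

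For the random part, use

$$NJ^{-1}=\frac sg\operatorname{diag}(1,\mu_2^{-1})+O(h),\qquad N(J^{-1}-J'^{-1})=O(ht),\qquad\phi(w-t)-\phi(w)=O(t).$$

It follows that $D(u)/s$ has the mean and standard deviation of $D_x(u,u-t)$, up to errors $O(ht/\sqrt N)$. Comparing the two normal densities in $L^1$ and in the supremum norm gives

$$\mathbb E\Delta_d\{D(u)/s\}=\mathbb E\Delta_d\{D_x(u,u-t)\}+O(h\omega_t/d),\qquad\mathbb P(|D(u)|\le Cd)=O(\omega_t). \tag{14}$$

**Step 2: decoupling.** Retain the pairs $(b,b')$ of retained centres whose lines are within $(\log n)^Ct/\sqrt N$ of each other over $|u|\le3$. There are $O^*(N^2t^2/m^2)$ such pairs. By (7) and Step 1, both $(T(0),T'(0))$ and $(B,B')$ fall in the squares of a retained pair, except with negligible probability.

Let $\pi_{bb'}=\mathbb P(B\in b+Q,\,B'\in b'+Q)$, and condition on the observations in $\Pi_b\cup\Pi'_{b'}$. As before, Lemma 1 shows that the conditional density of $-(\Psi(b),\Psi'(b'))$ on $\mathcal Y_b\times\mathcal Y'_{b'}$ is

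$$\frac{\pi_{bb'}}{\alpha\alpha'}+O^*\Big(\frac{\epsilon_t}{N^2t^2}\Big).$$

This product set has volume $O(m^2)$, and on it $(s_b^r-c_r)(s_{b'}'^{\,r}-c_r')=O^*(1/m)$. Summing over the pairs and using (10),

$$\mathbb E\{(\widetilde s^{\,r}-c_r)(\widetilde s'^{\,r}-c_r')\}=\sum_{b,b'}\pi_{bb'}\,\mathbb E(A_bA'_{b'})+O^*(\epsilon_t/m).$$

By Lemma 2, replacing $\widetilde s$ by $\widehat s$ costs $O^*((mN)^{-1/2})$. By (12) and Lemma 3, the products of means on both sides are $O^*(1/N)$. Both errors are $O^*(\epsilon_t/m)$, so (9) gives

$$\operatorname{Cov}\{\widehat s(x)^r,\widehat s(x')^r\}=\sum_{b,b'}\pi_{bb'}\operatorname{Cov}(A_b,A'_{b'})+o^*(\omega_t/m). \tag{15}$$

**Step 3: the remainders.** Let $H_b$ and $H'_{b'}$ be any square integrable functions of the observations in $\Pi_b$ and $\Pi'_{b'}$, respectively. We claim that

$$\Big|\sum_{b,b'}\pi_{bb'}\operatorname{Cov}(H_b,H'_{b'})\Big|\le C\omega_t\max_b\|H_b\|_2\max_{b'}\|H'_{b'}\|_2. \tag{16}$$

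The argument is a non-adaptive form of the revealment bound of Schramm and Steif (2010).

Put $E=\Pi_b\cap\Pi'_{b'}$. By independence, the covariance is unchanged if each variable is replaced by its conditional expectation given the observations in $E$. Let $f_k$ be the kernels of the Poisson chaos expansion of $H_b$ (Last and Penrose 2017, Chap. 18). The conditional expectation has variance $\sum_{k\ge1}k!\int_{E^k}f_k^2$, with integrals taken against the intensity measure.

Given $B$, the value of $\ell'_{B'}$ at any point of the window is normal with standard deviation at least $ct/\sqrt N$, by Lemma 1. So for fixed $b$, any fixed point belongs to $E$ with conditional probability $O(\omega_t)$. Apply this to the first argument of $f_k$. The average of the above variance over $b'$ is then at most $C\omega_t\operatorname{Var}(H_b)$. The same holds with the roles reversed, and the Cauchy–Schwarz inequality gives (16).

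By (11) and (16), we may replace $A_b$ and $A'_{b'}$ in (15) by their linear terms, with error $o^*(\omega_t/m)$.

**Step 4: the linear terms.** Let $l(u)$ be the length of the intersection of $[\ell_b-ds,\ell_b+ds]$ and $[\ell'_{b'}-ds',\ell'_{b'}+ds']$ at $x+hu$. Then

$$\operatorname{Cov}(\Lambda_b,\Lambda'_{b'})=\frac{Ng}{s}\{1+o^*(1)\}\int K(u)K(u-t)\,l(u)\,du.$$

The squares have side $o^*(d)$, and $s'=s+O(h)$. Hence, when $B\in b+Q$ and $B'\in b'+Q$,

$$l(u)=4d^2s\,\Delta_d\{D(u)/s\}+o^*(d)\,\mathbb I(|D(u)|\le Cd).$$

Take expectations, use (14), and multiply by $r^2s^{2r}\{1+O(h)\}/(4m^2g^2)$. $\square$

The covariance vanishes for $t\ge2$, and it is $O^*(1/m)$ for every $t$. By (8), the omitted ranges of $t$, of total length $2t_0$, contribute $o(\sigma_n^2)$ to the variance of $\widehat S_r$. So do the points within $2h$ of the ends of $I$.

Integrating Lemma 4 therefore proves Theorem 1 for the Poisson sample. It also shows that the integral of $\widehat s^{\,r}$ over any subinterval of length $O(h)$ has variance $O(h\sigma_n^2)$.

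### Derivation of (4)

For $\tau_1=\tau+o(1)$, let $\widehat\beta$ be the fit at level $\tau_1$, and define $\beta^*(\tau_1)$ by $\bar\Psi(\beta^*)=(\tau_1-\tau)\bar\Sigma$. We have $\Psi(\widehat\beta)-(\tau_1-\tau)\Sigma=O(1)$.

By (6), adding one observation moves $\widehat\beta$ by $O^*(1/N)$. The added observation can thus lie on different sides of the old and new fits only on a set of intensity $O^*(1)$. Mecke's formula (Last and Penrose 2017, Theorem 4.1) gives

$$\mathbb E\bar\Psi(\widehat\beta)-\bar\Psi(\beta^*)=O^*(1).$$

Since $\widehat\beta-\beta^*=O^*(N^{-1/2})$, a Taylor expansion shows that its expectation, outside the exceptional event, is $O^*(1/N)$.

The line $\beta^*(\tau_1)$ is within $O(h^2)$ of $q_{\tau_1}$ on the window. Therefore

$$J(\beta^*)\big(s_{\tau_1}(x),\,h\,\partial_xs_{\tau_1}(x)\big)^\top=\bar\Sigma+O(Nh^2).$$

As $\partial\beta^*/\partial\tau_1=J(\beta^*)^{-1}\bar\Sigma$, the first component of this derivative is $s_{\tau_1}(x)+O(h^2)$. Integration over $[\tau-d,\tau+d]$ yields

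$$\mathbb E\widehat s=s+O(d^2+h^2)+O^*(1/m). \tag{17}$$

If $\kappa\ge1$, the error is $O(d^2)+O^*(N^{-1/2})$.

If $\kappa<1$, choose an odd integer $k$ with $1\le k\kappa\le3$. The quotient with level bandwidth $kd$ is the average of $k$ quotients with level bandwidth $d$, centred within $O(N^{-1/2})$ of $\tau$. By the observation following (12), each has expectation $\mathbb E\widehat s+O^*(N^{-1/2})$. Now apply (17) with $kd$ in place of $d$.

In both cases, $\mathbb E\widehat s=s+O(d^2)+O^*(N^{-1/2})$. With the variance in (12), this proves (4) for the Poisson sample.

### Return to a fixed sample size

We use the classical conditioning method (see Holst 1979), and write $\mathbb E_n$ for expectation given $M=n$.

Split $I$ into $O(1/h)$ blocks with lengths between $2h$ and $4h$. Let $F_j$ be the integral of $\widehat s^{\,r}-\mathbb E\widehat s^{\,r}$ over block $j$, and let $F=\sum_jF_j$. Let $M_j$ be the centred number of observations whose covariate is within $h$ of block $j$. The pairs $(F_j,M_j)$ are 1-dependent, and $\mathbb EF_j^2=O(h\sigma_n^2)$.

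By (8) and (13), $\mathbb E(F_jM_j)=O^*(hd^{-1/4})=o(h\sqrt n\,\sigma_n)$. Expanding the exponential to second order,

$$|\mathbb E(F_je^{ivM_j})|\le|v|\,o(h\sqrt n\,\sigma_n)+Cv^2N\sqrt h\,\sigma_n=o(h\sigma_n)(1+nv^2).$$

Insert this in the identity

$$\mathbb E_nH=\frac1{2\pi\,\mathbb P(M=n)}\int_{-\pi}^{\pi}\mathbb E\{He^{iv(M-n)}\}\,dv.$$

Here $\mathbb P(M=n)\asymp n^{-1/2}$, and the observations away from one or two given blocks contribute a factor of modulus at most $e^{-cnv^2}$. We obtain

$$\mathbb E_nF_j=o(h\sigma_n),\qquad\mathbb E_n(F_jF_k)=o(h^2\sigma_n^2)\quad\text{for }|j-k|\ge2.$$

For $|j-k|\le1$, the product $F_jF_k$ depends on a region of probability $O(h)$. On that region, Stirling's formula shows that the likelihood ratio of the fixed-size sample to the Poisson sample is bounded, and equals $1+o(1)$ outside a negligible event. Hence $\mathbb E_n(F_jF_k)=\mathbb E(F_jF_k)+o(h\sigma_n^2)$.

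Summing gives $\mathbb E_nF=o(\sigma_n)$ and $\mathbb E_nF^2\sim\sigma_n^2$. This proves Theorem 1 and Theorem 2(a).

Finally, $F_j=O^*(hm^{-1/2})$. By (8),

$$F_j^2/\sigma_n^2=O^*\{h\max(1,1/\kappa)\},$$

which is $o^*(1)$ under the condition of Theorem 2(b).

Take a fixed interval $I_0$ that contains $I$ in its interior and satisfies $\mathbb P(X\in I_0)<1$. Let $Z$ be the standardized Poisson count over $I_0$. Any linear combination of $F/\sigma_n$ and $Z$ is a sum of 1-dependent variables that satisfy Lindeberg's condition and have a bounded sum of variances. It is therefore asymptotically normal (Orey 1958). By (13), the two limits are independent.

On $I_0$, the likelihood ratio of the fixed-size sample to the Poisson sample is a uniformly bounded function of $Z$, which converges locally uniformly to a continuous function. So $F/\sigma_n$ is also asymptotically standard normal for the fixed-size sample. Since $\mathbb E_nF=o(\sigma_n)$, Theorem 2(b) follows. $\square$
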